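# THE PROJECTED LEVENBERG-MARQUARDT METHOD CAN SIMULATE BOOLEAN CIRCUITS ON WELL-CONDITIONED LINEAR COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Kanzow and Petra apply a full-step Levenberg-Marquardt method to a least squares formulation of the mixed complementarity problem and project each iterate onto the bounds. It is shown that the projection lets this method simulate Boolean circuits on sparse linear problems with a symmetric positive definite matrix of condition number at most 165. For all sufficiently small regularization parameters, the method may need exponentially many iterations, and deciding whether it converges from a given point is PSPACE-hard. On the version of these problems with free variables, the unprojected Gauss-Newton method reaches accuracy $\varepsilon$ from the same starting point in $O(\log\log(1/\varepsilon))$ steps. On that version, a filter trust region globalization is polynomial with two filter components, but may be exponential with one component per equation and a small margin of order $n^{-1/2}$.

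**Keywords:** Complementarity problems, Fischer-Burmeister function, projected Levenberg-Marquardt method, filter method, exponential lower bound, PSPACE-hardness.

## 1 Introduction

Let $F(x):=Mx+q$ with $M\in\mathbb R^{n\times n}$ symmetric positive definite, and let $\mathcal B:=\{x\mid x\ge l\}$ with $l_j\in\mathbb R\cup\{-\infty\}$. We consider the mixed complementarity problem of finding $x^*\in\mathcal B$ such that

$$F(x^*)^T(x-x^*)\ge0\quad\text{for all }x\in\mathcal B. \tag{1}$$

Equivalently, $x^*$ minimizes a strongly convex quadratic function over $\mathcal B$.

Kanzow and Petra [11] reformulate mixed complementarity problems as overdetermined semismooth systems and solve them by a Levenberg-Marquardt method. In [12], they add a projection onto $\mathcal B$ for robustness and a filter for efficiency. In their experiments, the projected method solves most test problems without any globalization. This suggests the following question: *if the unprojected method solves a problem almost at once, how much can the projection change its behaviour?*

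We show that the projected method can be made to carry out any polynomial-space computation. In our problems, the spectrum of $M$ lies in $[1/5,33]$, each row of $M$ has at most 15 nonzero entries, all entries are multiples of $1/4$, and the solution is strictly complementary. Half of the variables are either free or have a distant lower bound. The latter version is a standard linear complementarity problem after a translation. Our results are as follows.

1. For every weight $\lambda\in(0,1]$ of the reformulation and all sufficiently small regularization parameters, the projected method may converge only after $2^{\Omega(n)}$ steps, and deciding its convergence from a given point is PSPACE-hard. This holds for every choice of generalized Jacobians and persists under small feasible perturbations of the starting point.
2. With free variables and no regularization, the unprojected method has error at most $26\cdot2^{-2^{k-2}}$ after $k\ge2$ steps from the same, unperturbed, starting point.
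3. For the square formulation $\lambda=1$, with free variables, no regularization and a fixed rule at degenerate indices, deciding convergence from *every* feasible point is PSPACE-hard as well.
4. With free variables, the filter trust region method of [12], whose filter has two components, needs polynomially many iterations on our problems. With one component per equation, as allowed by Gould, Leyffer and Toint [10], a small margin of order $n^{-1/2}$ and small regularization, it may need $2^{\Omega(n)}$.

It is well known that a projected Newton step need not give descent [3]. For the local theory of projected Levenberg-Marquardt methods, see [1, 12, 13]. Ben Gharbia and Gilbert [2] construct cycles of the unprojected Newton-min method for P-matrices, a globalization of that method may need $n$ iterations [5], and the growth of iteration counts under mesh refinement is studied in [16]. Exponential lower bounds and PSPACE-hardness are known for policy and strategy iteration [6, 7], which are close relatives of Newton's method. The idea of proving hardness by letting an algorithm evaluate circuits appears in [4, 7, 8], and threshold gates go back to [14]. As far as we know, neither exponential run time nor PSPACE-hardness has been shown for a Newton-type complementarity method on problems of uniformly bounded condition number.

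Section 2 recalls the local method. Section 3 constructs the problems and computes the iterates exactly, and Section 4 proves that these iterates are stable. The lower bounds follow in Section 5. Section 6 treats the filter, and Section 7 contains some final remarks.

Concerning notation, $\|\cdot\|$ is the Euclidean norm, $P_{\mathcal B}$ the Euclidean projection, $\partial\Phi$ Clarke's generalized Jacobian, and $\mathbf 1$ the vector of ones. We write $t_+:=\max\{t,0\}$.

## 2 The Local Method

Let $\phi(s,t):=\sqrt{s^2+t^2}-s-t$ be the Fischer-Burmeister function and fix $\lambda\in(0,1]$. For problem (1), the mapping $\Phi:\mathbb R^n\to\mathbb R^{2n}$ of [11, 12] is given by

$$\big(\Phi_j(x),\Phi_{n+j}(x)\big):=\begin{cases}\big(\lambda\phi(x_j-l_j,F_j(x)),\ (1-\lambda)(x_j-l_j)_+F_j(x)_+\big),&l_j>-\infty,\\ \big(-\lambda F_j(x),\ -(1-\lambda)F_j(x)\big),&l_j=-\infty.\end{cases}$$

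Its zeros are the solutions of (1). We call the last $n$ components the *gap rows*.

**Algorithm 2.1** (Projected Levenberg-Marquardt Method [12])

(S.0) Choose $x^0\in\mathcal B$ and set $k:=0$.

(S.1) Choose $H_k\in\partial\Phi(x^k)$ and $\nu_k\ge0$. Let $\tilde x^{k+1}$ minimize
$$\|\Phi(x^k)+H_k(x'-x^k)\|^2+\nu_k\|x'-x^k\|^2\quad\text{over }x'\in\mathbb R^n.$$

(S.2) Set $x^{k+1}:=P_{\mathcal B}(\tilde x^{k+1})$, increase $k$ by one, and go to (S.1).

We admit the Gauss-Newton choice $\nu_k=0$, which the experiments in [12] use for $n\ge100$. The minimizer in (S.1) will be unique in all cases considered. The *unprojected method* sets $x^{k+1}:=\tilde x^{k+1}$ instead.

For $r:=\sqrt{s^2+t^2}>0$, the partial derivatives of $\phi$ are $\phi_1=s/r-1\le0$ and $\phi_2=t/r-1\le0$. Since $\phi$ is positively homogeneous and $F$ is affine, the linearization of a Fischer-Burmeister row at $x$ is

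$$x'\mapsto\lambda\big(\phi_1\,(x_j'-l_j)+\phi_2\,F_j(x')\big), \tag{2}$$

with $\phi_1,\phi_2$ evaluated at $(x_j-l_j,F_j(x))\neq0$. We also use that each row of a matrix in $\partial\Phi(x)$ is a generalized gradient of the corresponding component.

## 3 Quadratic Programs from Boolean Networks

A *ring* consists of $N$ gates arranged in layers $\mathcal L_0,\dots,\mathcal L_{L-1}$, where $L\ge4$ is even and layer indices are taken modulo $L$. Each gate has at most two inputs, which are distinct gates of the preceding layer, and is itself an input of at most two gates. There are three types of gates. They determine a matrix $W\in\mathbb R^{N\times N}$, with $W_{ij}:=0$ unless $j$ is an input of $i$:

| type of gate $i$ | number of inputs | weights $W_{ij}$ |
|---|---|---|
| OR | 0, 1 or 2 | $3$ each |
| AND | 2 | $2$ each |
| first AND NOT second | 2 | $3$ and $-3$ |

For a set $V$ of gates, let $\Gamma(V)$ be the set of gates that evaluate to true when exactly the gates in $V$ are true. Every gate in $\Gamma(V)$ has an input in $V$.

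Let $E$ be the adjacency matrix of the underlying undirected graph, and put

$$S:=\begin{pmatrix}\frac32I&-I\\-I&\frac32I\end{pmatrix},\qquad Q:=\begin{pmatrix}8I&-W\\-W^T&8I-\frac14E\end{pmatrix},\qquad c:=\begin{pmatrix}26\cdot\mathbf 1\\2\cdot\mathbf 1\end{pmatrix}.$$

For $R\in(0,\infty]$, we associate with the ring the following problem in $x=(y,z)\in\mathbb R^{2N}\times\mathbb R^{2N}$:

$$\min\ \tfrac12y^TSy+c^Ty+\tfrac12(y-z)^TQ(y-z)\quad\text{s.t.}\quad y\ge0,\ \ z\ge-R\mathbf 1. \tag{3}$$

This is problem (1) with $n=4N$ and

$$F(x)=\big(G(x),\,Q(z-y)\big),\qquad G(x):=Sy+c+Q(y-z).$$

Its unique solution is $x^*=0$, which is strictly complementary.

The off-diagonal absolute row sums of $Q$ are at most 7. Hence $Q$ has its spectrum in $[1,15]$, and $\|Q^{-1}\|_1=\|Q^{-1}\|_\infty\le1$. The eigenvalues of $S$ are $1/2$ and $5/2$. The Hessian $M$ of (3) therefore satisfies

$$x^TMx\ge\tfrac12\|y\|^2+\|y-z\|^2\ge\tfrac15\|x\|^2,\qquad \|M\|\le\|M\|_1=\|M\|_\infty\le33.$$

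A row of $Q$ has at most 7 nonzero entries, so a row of $M$ has at most 15.

We study points $x=(0,-w)$ with $w=(a,b)\in\mathbb R^N\times\mathbb R^N$. The two components of $G(x)=c+Qw$ that belong to gate $i$ are

$$G_i^a=26+8a_i-\sum_jW_{ij}b_j,\qquad G_i^b=2+8b_i-\sum_jW_{ji}a_j-\tfrac14\sum_jE_{ij}b_j. \tag{4}$$

Define $T(w)=(a',b')$ by the following table, in which zero counts as positive:

| signs of $(G_i^a,G_i^b)$ | $(+,+)$ | $(+,-)$ | $(-,+)$ | $(-,-)$ |
|---|---|---|---|---|
| $(a_i',b_i')$ | $(0,0)$ | $(0,1)$ | $(13,0)$ | $(18,10)$ |

**Lemma 3.1** *Let $R=\infty$, $\nu_k=0$ and $x^k=(0,-w)$, and suppose that no component of $G(x^k)$ vanishes. Then, for every $\lambda$ and $H_k$,*
$$\tilde x^{k+1}=(-T(w),-T(w))\quad\text{and}\quad x^{k+1}=(0,-T(w)).$$

**Proof.** By (2), the first $n$ linearized equations are

$$Q(z'-y')=0,\qquad y_j'=0\ \text{ if }G_j(x^k)>0,\qquad y_j'+2G_j(x')=0\ \text{ if }G_j(x^k)<0. \tag{5}$$

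Each linearized gap row is a multiple, possibly zero, of the corresponding row in (5). The first equation gives $z'=y'=:-w'$, and hence $G(x')=c-Sw'$. Thus $w_j'=0$ at the positive components of $G(x^k)$, and $((S+\frac12I)w')_j=c_j$ at the negative ones. For gate $i$, the latter equations read $2a_i'-b_i'=26$ and $-a_i'+2b_i'=2$. In each of the four cases, the unique solution is the one in the table. Since $w'\ge0$, the projection replaces $y'$ by zero. □

We call $w$ a *pattern* if every pair $(a_i,b_i)$ has one of the four values in the table. Its *firing set* $V(w)$ consists of the gates with pair $(18,10)$. A pattern is a *wave at layer $\ell$* if $V(w)\subseteq\mathcal L_\ell$, no pair equals $(13,0)$, and all pairs vanish in the layers whose parity differs from that of $\ell$.

A symmetric matrix transmits signals in both directions, and symmetric threshold networks only have periods one and two [9]. This is the reason for using two bounded variables per gate. Feedback from the successors of a gate reaches only $G_i^b$, and on its own it produces the harmless pair $(0,1)$.

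**Lemma 3.2** *Let $w$ be a pattern and $V:=V(w)$.*

*(a) We have $V(T(w))\subseteq\Gamma(V)$. If $V=\emptyset$, then $T(T(w))=0$.*

*(b) If $w$ is a wave at layer $\ell$, then all numbers in (4) have modulus at least $1/2$, $T(w)$ is a wave at layer $\ell+1$, and $V(T(w))=\Gamma(V)$.*

**Proof.** We have $b_j=10$ for $j\in V$ and $b_j\in\{0,1\}$ otherwise. Inspection of the three gate types gives

$$\sum_jW_{ij}b_j\ge27\ \text{ if }i\in\Gamma(V),\qquad\sum_jW_{ij}b_j\le22\ \text{ if }i\notin\Gamma(V). \tag{6}$$

(a) By (6), $G_i^a\ge4$ for $i\notin\Gamma(V)$, which proves the inclusion. If $V=\emptyset$, all pairs of $T(w)$ are therefore $(0,0)$ or $(0,1)$. For such a pattern, $G_i^a\ge4$ and $G_i^b\ge1$ for all $i$, so its image is zero.

(b) If the layer of $i$ has the parity of $\ell$, all neighbours of $i$ have zero pairs. Then $G_i^a\ge26$, $G_i^b\ge2$ and $i\notin\Gamma(V)$.

Otherwise $a_i=b_i=0$. By (6), $G_i^a\le-1$ if $i\in\Gamma(V)$, and $G_i^a\ge4$ if not. Moreover,
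$$G_i^b=2-18m_i-s_i/4,\qquad m_i:=\sum_{j\in V}W_{ji}\in\mathbb Z,\qquad s_i:=\sum_jE_{ij}b_j.$$
At most two of the at most four neighbours of $i$ lie in $\mathcal L_\ell$. Hence $s_i\in[0,4]\cup[10,22]$, and $|G_i^b|\ge1/2$.

If $i\in\Gamma(V)$, then $i$ has an input in $V$, so $s_i\ge10$. Its successors lie in $\mathcal L_{\ell+2}$, which is disjoint from $\mathcal L_\ell$, so $m_i=0$. Thus $G_i^b<0$. The signs $(-,-)$ therefore occur exactly on $\Gamma(V)$, and $(-,+)$ never occurs. □

Given $V_0\subseteq\mathcal L_0$, let $w^0$ be the wave with pairs $(18,10)$ on $V_0$ and $(0,0)$ elsewhere. Define

$$V_{k+1}:=\Gamma(V_k),\qquad w^{k+1}:=T(w^k),\qquad\bar x^k:=(0,-w^k).$$

By Lemma 3.2, $w^k$ is a wave with firing set $V_k$. We can now compare the two methods.

**Theorem 3.3** *Let $R=\infty$, $x^0=\bar x^0$ and $\nu_k=0$ for all $k$. For every $\lambda\in(0,1]$ and every choice of the $H_k$, the following statements hold:*

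*(a) Algorithm 2.1 generates $x^k=\bar x^k$ for all $k$.*

*(b) The iterates of the unprojected method satisfy $\|x^k\|_\infty\le26\cdot2^{-2^{k-2}}$ for all $k\ge2$.*

**Proof.** Statement (a) follows from Lemmas 3.1 and 3.2.

For (b), let $J:=\{j\mid G_j(x^0)<0\}$. We claim that, for $k\ge1$,
$$z^k=y^k,\qquad y_j^k=0\ \ (j\notin J),\qquad (S_{JJ}+t_kI)\,y_J^k=-c_J$$
with some $t_k>0$. By the proof of Lemma 3.1, this holds for $k=1$ with $t_1=1/2$.

Assume it holds for $k$. The matrix $S_{JJ}+t_kI$ has nonpositive off-diagonal entries and is diagonally dominant with margin at least $t_k$. Hence $y^k_J<0$ and $\|y^k\|_\infty\le26/t_k$.

For $j\notin J$, we have $G_j(x^k)\ge c_j>0$, so the linearized rows reduce to $y_j'=0$. For $j\in J$, the gap row vanishes near $x^k$, and $(y_j^k,G_j(x^k))$ is a positive multiple of $(-1,t_k)$. By (2), the linearized equation is $G_j(x')+t_{k+1}y_j'=0$, where
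$$t_{k+1}=\frac{r_k+1}{r_k-t_k}=(r_k+1)(r_k+t_k),\qquad r_k:=\sqrt{1+t_k^2}.$$
The rows of the free variables again give $z'=y'$. This proves the claim. Finally, $t_{k+1}\ge\max\{2,t_k^2\}$ implies $t_k\ge2^{2^{k-2}}$ for $k\ge2$. □

For example, a ring of four OR gates with one input each gives a problem in 16 variables on which the projected method enters a cycle of length four.

## 4 Stability of the Simulation

We next admit positive $\nu_k$, finite $R$ and perturbed starting points. In this section, $C$ and all constants in $O(\cdot)$ depend only on $\lambda$. In particular, they do not depend on the ring. We first analyse a single step.

**Lemma 4.1** *There are $C\ge1$ and $\tau_0>0$, depending only on $\lambda$, with the following property. Let $w$ be a wave, and let $x=(y,z)\in\mathcal B$ and $\nu\geq0$ satisfy*
$$\|x-(0,-w)\|_\infty\le\tfrac1{200},\qquad\tau:=\|y\|_\infty+1/R\le\tau_0,\qquad\nu\le\tau_0.$$
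*Then, for every $H\in\partial\Phi(x)$, the next iterate $x^+=(y^+,z^+)$ is uniquely defined, and*

$$\|y^+\|_\infty\le\tfrac{299}{300}\|y\|_\infty+C(\tau^2+\nu),\qquad\|z^++T(w)\|_\infty\le C(\tau+\nu). \tag{7}$$

*If $w=0$, then also $\|x^+\|_\infty\le C(\|x\|_\infty+\nu)\|x\|_\infty$.*

**Proof.** By Lemma 3.2 and $\|M\|_\infty\le33$, each $G_j(x)$ has the same sign as $G_j(0,-w)$, and $1/4\le|G_j(x)|\le300$. Let $\hat x:=(-T(w),-T(w))$. The vectors $x$, $\hat x$, $F(x)$ and $F(\hat x)$ are bounded in the maximum norm by an absolute constant.

Let $h_j(x')$ denote the left-hand side of the equation in (5) that belongs to variable $j$. Then $h(x')=A(x'-\hat x)$ with a nonsingular matrix $A$. A system with matrix $A$ is solved by computing $z'-y'$ with $Q^{-1}$ and then solving one of four fixed nonsingular $2\times2$ systems for each gate. Consequently, $\|A^{-1}\|_1\le C$ and $\|A^{-1}\|_\infty\le C$.

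Rows $j$ and $n+j$ contribute $\lambda^2u_j(x')^2+\omega_jv_j(x')^2$ to the objective in (S.1), with some $\omega_j\ge0$ and the following affine functions. For a free variable, $u_j=v_j=h_j$. For a bounded variable,
$$u_j(x')=-\phi_1\,(x_j'-l_j)-\phi_2\,F_j(x').$$
If $F_j(x)<0$, then $\omega_j=0$ and we put $v_j:=u_j$. Otherwise,
$$v_j(x')=\begin{cases}x_j'-x_j\big(1-F_j(x')/F_j(x)\big)&\text{for a component of }y,\\ F_j(x')+F_j(x)(x_j'-x_j)/(x_j+R)&\text{for a component of }z.\end{cases}$$
At a kink of a gap row, the choice of $H$ affects only $\omega_j$.

For a component of $y$, we have $\phi_1=-1+O(y_j)$, and $\phi_2$ is within $O(y_j^2)$ of $0$ or $-2$, according to the sign of $G_j(x)$. For a bounded component of $z$, we have $\phi_1=O(F_j(x)^2/R^2)$ and $\phi_2=-1+O(1/R)$. Hence $u_j-h_j$ and $v_j-h_j$ are linear combinations of $1$, $x_j'$ and $F_j(x')$ with coefficients $O(\tau)$.

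Put $m_j:=(\lambda^2u_j+\omega_jv_j)/(\lambda^2+\omega_j)$ and $e_j:=u_j-v_j$. The objective in (S.1) equals
$$\sum_j(\lambda^2+\omega_j)\,m_j(x')^2+\sum_j\frac{\lambda^2\omega_j}{\lambda^2+\omega_j}\,e_j(x')^2+\nu\|x'-x\|^2.$$
In both the 1-norm and the maximum norm, the Jacobian of $m$ is $A+O(\tau)$ and that of $e$ is $O(\tau)$. For small $\tau_0$, the former has a uniformly bounded inverse in both norms. In particular, the minimizer $\tilde x=(\tilde y,\tilde z)$ is unique. The weights in the first sum are at least $\lambda^2$, and those in the second are at most $\lambda^2$. The normal equations therefore give

$$\|m(\tilde x)\|_\infty\le C\big(\tau\|e(\tilde x)\|_\infty+\nu\|\tilde x-x\|_\infty\big). \tag{8}$$

Let $D:=\|\tilde x-\hat x\|_\infty$ and $\rho:=\max\{\|u(\hat x)\|_\infty,\|v(\hat x)\|_\infty\}=O(\tau)$. Then
$$D\le C(\|m(\tilde x)\|_\infty+\rho),\qquad\|e(\tilde x)\|_\infty\le2\rho+C\tau D,\qquad\|\tilde x-x\|_\infty\le D+\|\hat x-x\|_\infty.$$
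Combining these bounds with (8) and decreasing $\tau_0$, we obtain

$$D\le C(\rho+\nu\|\hat x-x\|_\infty)=O(\tau+\nu),\qquad\|m(\tilde x)\|_\infty=O(\tau^2+\nu). \tag{9}$$

For small $\tau_0$, this gives $\tilde z\ge-19\cdot\mathbf 1>-R\mathbf 1$. Hence $z^+=\tilde z$, and the second bound in (7) follows.

If $G_j(x)<0$, then $\hat x_j\le-1$, so $\tilde y_j<0$ and $y_j^+=0$. If $G_j(x)>0$, then $\hat x_j=0$ and $G_j(\hat x)=(c-ST(w))_j\ge2$. Hence $G_j(\tilde x)\ge1$ for small $\tau_0$, and
$$u_j(\tilde x)\ge\tilde y_j-C\tau D,\qquad v_j(\tilde x)\ge\tilde y_j-\tfrac{299}{300}\,y_j.$$
Since $m_j$ is a convex combination of $u_j$ and $v_j$, the first bound in (7) follows from (9).

Finally, let $w=0$. Then $\hat x=0$, $G(x)>0$ and $\|F(x)-F(0)\|_\infty=O(\|x\|_\infty)$. The formulas for $u_j$ and $v_j$ give $\rho=O(\|x\|_\infty^2)$. The last assertion follows from (9) and $\|x^+\|_\infty\le D$. □

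The errors therefore do not accumulate.

**Theorem 4.2** *For all $\lambda\in(0,1]$ and $\varepsilon\in(0,1]$, there is $\delta=\delta(\lambda,\varepsilon)\in(0,1)$ such that the following holds for every ring and every $V_0\subseteq\mathcal L_0$. Suppose that*

$$R\in[1/\delta,\infty],\qquad x^0\in\mathcal B,\qquad\|x^0-\bar x^0\|_\infty\le\delta,\qquad0\le\nu_k\le\delta^2\ \text{ for all }k. \tag{10}$$

*Then, for every choice of the $H_k$, Algorithm 2.1 satisfies $\|x^k-\bar x^k\|_\infty\le\varepsilon$ for all $k$. If some $V_k$ is empty, the iterates converge to the solution. Otherwise they do not converge.*

**Proof.** With $C$ and $\tau_0$ from Lemma 4.1, choose $\delta$ so small that
$$2\delta\le\tau_0,\qquad5C\delta\le\tfrac1{300},\qquad3C\delta\le\min\{\varepsilon,\tfrac1{200}\},\qquad C(3C\delta+\delta^2)\le\tfrac12.$$
By (7) and induction, $\|y^k\|_\infty\le\delta$ and $\|x^k-\bar x^k\|_\infty\le3C\delta$ for all $k$.

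If $V_k=\emptyset$, then $w^j=0$ for all $j\ge k+2$ by Lemma 3.2. The last assertion of Lemma 4.1 then gives $\|x^{j+1}\|_\infty\le\frac12\|x^j\|_\infty$. If no $V_k$ is empty, then $\|\bar x^{k+1}-\bar x^k\|_\infty\ge18$, so $\|x^{k+1}-x^k\|_\infty\ge16$ for all $k$. □

## 5 Exponential Run Time and PSPACE-Hardness

Throughout this section, $\delta:=\delta(\lambda,1)$. We use two standard devices from circuit complexity.

First, any circuit of AND and OR gates with equally many inputs and outputs can be turned into a ring. An OR gate with one input copies a signal. Trees of such gates reduce the fan-out to two, and chains of them arrange the circuit in layers, with an even depth $L\ge4$. The outputs are then identified with the inputs to form $\mathcal L_0$. One *round* $\Gamma^L$ evaluates the circuit once. The size grows polynomially in general, and by a constant factor if depth, fan-in and fan-out are bounded.

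Second, we represent each bit by two gates, one for each value. The *codeword* $[s]$ of a bit string $s$ contains the appropriate gate of each pair. No codeword is contained in another. By De Morgan's laws, AND and OR gates suffice to evaluate any Boolean circuit on codewords.

**Lemma 5.1** *For each $d\ge2$, there are a ring with $O(d)$ gates and a set $V_0\subseteq\mathcal L_0$ such that $V_k=\emptyset$ for all large $k$, but*

$$V_j\not\subseteq V_k\quad\text{for all }0\le j<k\le2^d+1. \tag{11}$$

**Proof.** We use a counter with digits $\xi_i$ and pending carries $\chi_i$, $i=1,\dots,d$. They are represented by gates $X_i^\sigma$ and $Y_i^\sigma$, $\sigma\in\{0,1\}$. Put $Z_i^{\alpha\beta}:=X_i^\alpha\wedge Y_i^\beta$. One round performs the updates
$$X_i^\sigma\leftarrow\bigvee_{\alpha\oplus\beta=\sigma}Z_i^{\alpha\beta},\qquad Y_{i+1}^\sigma\leftarrow\bigvee_{\alpha\beta=\sigma}Z_i^{\alpha\beta}\ \ (i<d),\qquad Y_1^1\leftarrow\bigvee_{\alpha\beta=0}Z_d^{\alpha\beta},\qquad Y_1^0\leftarrow\text{false},$$
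where $\oplus$ is addition modulo two. This gives a ring with $O(d)$ gates. Let $V_0$ be the codeword with $\chi_1=1$ and all other bits zero.

As long as $\xi_d\chi_d=0$, a round produces a codeword and increases $\sum_i2^{i-1}(\xi_i+\chi_i)$ by exactly one. This sum starts at one and is bounded. Hence there is a first $t^*$ such that $\xi_d\chi_d=1$ after $t^*$ rounds, and $t^*\ge2^d-1$. The sets $V_0,V_L,\dots,V_{Lt^*}$ are distinct codewords.

Let $j<k\le Lt^*$. Then $V_j\ne\emptyset$, so $V_j\subseteq V_k$ is possible only if $j\equiv k\pmod L$. In that case, monotonicity of $\Gamma$ would carry the inclusion forward to two distinct codewords in $\mathcal L_0$, which is impossible. Since $Lt^*\ge2^d+1$, this proves (11).

After $t^*+1$ rounds, both gates $Y_1^\sigma$ are false. Then all $Z_1^{\alpha\beta}$ are false, both $X_1^\sigma$ become false, and the $Z_1^{\alpha\beta}$ remain false forever. By induction on $i$, the same eventually holds for all $Z_i^{\alpha\beta}$. Hence $V_k=\emptyset$ for large $k$. □

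**Theorem 5.2** *For each $d\ge2$, there is a problem (3) with $n=O(d)$ such that, for every $\lambda\in(0,1]$, every run of Algorithm 2.1 satisfying (10) converges to $x^*=0$, but has $\|x^k\|_\infty\ge17$ for all $k\le2^d$.*

**Proof.** Apply Theorem 4.2 to the ring of Lemma 5.1. For $k\le2^d$, the set $V_k$ is nonempty by (11), so $\|\bar x^k\|_\infty=18$. □

We now come to the main result.

**Theorem 5.3** *The following problems are PSPACE-hard for quadratic programs of the form (3).*

*(a) Fix $\lambda\in(0,1]$, a value $R\ge1/\delta$ that is an integer or $\infty$, and any rule for choosing $H_k$ and $\nu_k\in[0,\delta^2]$. Given the program and an integer point $x^0\in\mathcal B$, decide whether Algorithm 2.1 converges.*

*(b) Fix $\lambda=1$, $R=\infty$ and $\nu_k=0$, and use $(\phi_1,\phi_2)=(-1,0)$ whenever $y_j=G_j(x)=0$. Given the program, decide whether Algorithm 2.1 converges from every $x^0\in\mathcal B$.*

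The rule in (b) selects an element of $\partial\Phi(x)$. Indeed, $x\mapsto(y,G(x))$ is an invertible affine map, so all vanishing $G_j$ can be made positive by an arbitrarily small perturbation with $y$ fixed.

**Proof.** Consider a deterministic polynomial-space machine and an input word. Encode the configurations by $r$ bits, with $r$ polynomial in the input length. A polynomial-size circuit computes the next configuration, and we let final configurations be fixed points.

A *state* consists of an $r$-bit string and a timer modulo $2^{r+1}$. Its successor is obtained by resetting the string to the initial configuration if the timer is zero, applying the circuit otherwise, and then incrementing the timer. A state is *halting* if its string is an accepting configuration. Let $s^0$ be the initial configuration with timer one. If the word is rejected, the orbit of $s^0$ contains no halting state. If it is accepted, this happens in fewer than $2^r$ steps, so the orbit of every state contains a halting state.

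In polynomial time, we can construct a circuit of AND and OR gates that maps $[s]$ to $\emptyset$ if $s$ is halting, and to the codeword of the successor of $s$ otherwise. In front of this circuit we place one layer that maps each pair of gates $(X^0,X^1)$ to $(X^0\wedge\neg X^1,\ X^1\wedge\neg X^0)$. This layer copies subsets of codewords and maps every set to a subset of a codeword. We form a ring in which it is $\mathcal L_1$, and put $V_0:=[s^0]$.

(a) Some $V_k$ is empty if and only if the word is accepted. By Theorem 4.2, this is equivalent to convergence from $\bar x^0$.

(b) If the word is rejected, the method does not converge from $\bar x^0$. Suppose that it is accepted, and let $x^0\in\mathcal B$ be arbitrary. By (2), the first step solves
$$z'=y',\qquad\alpha_jy_j'+\beta_j(Sy'+c)_j=0,$$
where $\alpha_j,\beta_j\ge0$ are not both zero. With $J:=\{j\mid\beta_j>0\}$, this means that $y_j'=0$ for $j\notin J$ and
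$$\big(S_{JJ}+\operatorname{diag}(\alpha_j/\beta_j)\big)y_J'=-c_J.$$
As in the proof of Theorem 3.3, the solution is unique and $y'\le0$. Hence $x^1=(0,-w)$ for some $w$.

Under the stated rule, the proof of Lemma 3.1 also covers vanishing components of $G$. Thus $x^k=(0,-T^{k-1}(w))$, and $T^{k-1}(w)$ is a pattern for $k\ge2$. By Lemma 3.2(a), the firing sets $U_k$ of these patterns satisfy $U_{k+1}\subseteq\Gamma(U_k)$.

Fix $\ell$ and let $U_k':=U_k\cap\mathcal L_{k+\ell}$. Then $U_{k+1}'\subseteq\Gamma(U_k')$. Choose $k_0\ge2$ with $k_0+\ell\equiv0\pmod L$. By the construction of $\mathcal L_1$, there is a state $s$ with $U_{k_0+1}'\subseteq\Gamma([s])$. All other layers are monotone, and $\mathcal L_1$ is monotone on the subsets of a codeword. By induction,
$$U_{k_0+j}'\subseteq\Gamma^j([s])\quad\text{for all }j\ge1.$$
The right-hand side is eventually empty, because the orbit of $s$ contains a halting state. Since this holds for each $\ell$, we have $U_k=\emptyset$ for large $k$. By Lemma 3.2(a), the iterates reach $x^*=0$. □

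## 6 Consequences for Filter Trust Region Methods

We finally ask whether the globalization of [12] interrupts these computations. Partition the rows of $\Phi$ into $p$ groups, and let $\theta(x)\in\mathbb R^p$ consist of the Euclidean norms of the groups. In [12], $p=2$ and the second group consists of the gap rows. The filter of [10] also allows one group per row, with a margin $\gamma<1/\sqrt p$.

Let $\Psi:=\frac12\|\Phi\|^2$ and $g:=\nabla\Psi(x)$. The scaled gradient $\hat g$ has the components $d_jg_j$, where $d_j:=\min\{1,x_j-l_j\}$ if $g_j\ge0$ and $d_j:=1$ otherwise.

**Algorithm 6.1** (Filter Trust Region Method [12], with $p$ groups)

(S.0) Choose $x^0\in\mathcal B$, $\Theta\ge\|\Phi(x^0)\|$, $\gamma,\Delta_0,\Delta_{\min}>0$, $\eta\in(0,1)$, $\alpha\in(0,1]$, $0<\rho_1<\rho_2<1$ and $0<\sigma_1<1<\sigma_2$. Initialize the filter with $\theta(x^0)$. Perform the following steps for $k=0,1,\dots$

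(S.1) Stop if $\hat g^k=0$. Otherwise compute $x^+$ by one step of Algorithm 2.1 with $\nu_k\in(0,1]$.

(S.2) If $\|\Phi(x^+)\|\le\Theta$ and every filter entry $\theta'$ has an index $j$ with $\theta_j(x^+)\le\theta_j'-\gamma\|\Phi(x^+)\|$, accept $x^+$ and add $\theta(x^+)$ to the filter. Failing this, accept $x^+$ if $\|\Phi(x^+)\|\le\eta\|\Phi(x^k)\|$. On acceptance, set $x^{k+1}:=x^+$ and $\Delta_{k+1}:=\max\{\Delta_{\min},\sigma_2\Delta_k\}$, and skip (S.3).

(S.3) Choose $s^k$ with $x^k+s^k\in\mathcal B$, $\|s^k\|_\infty\le\Delta_k$ and

$$\operatorname{pred}_k:=-(g^k)^Ts^k-\tfrac12(s^k)^TB_ks^k\ge\tfrac\alpha2\|\hat g^k\|\min\Big\{\frac{\|\hat g^k\|}{\|B_k\|},\Delta_k,1\Big\}, \tag{12}$$

where $B_k:=H_k^TH_k+\nu_kI$. Let $r_k:=(\Psi(x^k)-\Psi(x^k+s^k))/\operatorname{pred}_k$. If $r_k<\rho_1$, set $x^{k+1}:=x^k$ and $\Delta_{k+1}:=\sigma_1\Delta_k$. Otherwise set $x^{k+1}:=x^k+s^k$ and $\Delta_{k+1}:=\max\{\Delta_{\min},\sigma\Delta_k\}$, where $\sigma=\sigma_2$ if $r_k\ge\rho_2$ and $\sigma=1$ if not.

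The fraction of Cauchy decrease condition in [12] implies (12), see [12, Lemma 3.2]. Deleting dominated filter entries, as is done there, does not affect (S.2).

**Theorem 6.2** *Apply Algorithm 6.1 to (3) with $R=\infty$ and fixed $\lambda\in(0,1]$.*

*(a) Let $p=2$, or omit the filter test. For every ring, an iterate with $\|x^k\|\le\varepsilon$ is reached within a number of iterations that is polynomial in $n$, $\Theta$, $1/\gamma$ and $1/\varepsilon$, the other parameters being fixed.*

*(b) Let $p=2n$, take the ring of Lemma 5.1, and let $x^0=\bar x^0$. There are $C,\bar\nu>0$, depending only on $\lambda$, such that the conditions $\gamma\le1/(C\sqrt n)$, $\Theta\ge C\sqrt n$ and $\nu_k\le\bar\nu$ imply $\|x^k\|_\infty\ge17$ for all $k\le2^d$.*

**Proof.** (a) We write $\Pi$ for a polynomial bound in the stated quantities, which may change from one occurrence to the next. Only filter steps can increase $\Psi$, so $\|\Phi(x^k)\|\le\Theta$ for all $k$. We use the error bound
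$$\|x-x^*\|\le\frac{1+\|M\|}{\lambda_{\min}(M)}\,\|x-P_{\mathcal B}(x-F(x))\|$$
from [15] and the inequality $|\phi(s,t)|\ge(2-\sqrt2)|\min\{s,t\}|$ from [17]. They give $\|x\|\le C\|(\Phi_1(x),\dots,\Phi_n(x))\|$. Hence $\|x^k\|\le\Pi$. As long as $\|x^k\|>\varepsilon$, one of the first $n$ rows has modulus at least $1/\Pi$.

Consider such an iterate $x$. We have $g=\zeta+M\beta$, where $\zeta_j=0$ and $\beta_j=(\lambda^2+(1-\lambda)^2)F_j$ for a free variable. For a bounded variable,
$$\zeta_j=\lambda^2\phi\phi_1+(1-\lambda)^2x_j(F_j)_+^2,\qquad\beta_j=\lambda^2\phi\phi_2+(1-\lambda)^2x_j^2(F_j)_+,$$
and both are zero if $x_j=F_j=0$. In all cases $\zeta_j\beta_j\ge0$, so $\beta^Tg\ge\|\beta\|^2/5$.

For a bounded variable with $F_j<0$, we have $|\phi_2|\ge1$. For one with $F_j>0$, we have
$$|\phi|\le x_j,\qquad\frac{x_j^2}{2(x_j^2+F_j^2)}\le|\phi_2|\le1.$$
It follows that $\|\beta\|\ge1/\Pi$. It also follows that $|\beta_j|\le\Pi d_j$ whenever $\beta_jg_j>0$, because then either $d_j=1$, or $d_j=x_j$ and $F_j>0$. Therefore $\|\beta\|^2/5\le\Pi\|\hat g\|_1$, and $\|\hat g\|\ge1/\Pi$.

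The function $\phi^2$ has a globally Lipschitz gradient, and $(s_+t_+)^2$ has a locally Lipschitz gradient with polynomially growing constant. Also $\|B_k\|\le\Pi$. For $\Delta_k\le1$, the actual and predicted reductions thus differ by at most $\Pi\Delta_k^2$. By (12), a step in (S.3) is accepted whenever $\Delta_k\le1/\Pi$. Hence all radii are at least $1/\Pi$, and every accepted step that is not a filter step decreases $\Psi$ by at least $1/\Pi$.

Any two filter entries differ by at least $\gamma\varepsilon/C$ in some coordinate, and they lie in $[0,\Theta]^2$. There are therefore at most $\Pi$ filter steps, each increasing $\Psi$ by at most $\Theta^2/2$. So at most $\Pi$ steps are accepted altogether. This gives $\log\Delta_k\le\Pi$, and every run of rejected steps has length at most $\Pi$.

(b) The argument in (a) shows that $\hat g\ne0$ at every feasible $x\ne0$, so the method cannot stop early.

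Consider the Fischer-Burmeister row belonging to $G_i^a$. By the proof of Lemma 3.2, its value at $\bar x^k$ is at least $2\lambda$ if $i\in V_{k+1}$, and zero otherwise. These rows are Lipschitz in the maximum norm, uniformly over all rings. By Theorem 4.2, we can choose $\bar\nu$ such that the iterates $x^k$ of Algorithm 2.1 satisfy $\|x^k-\bar x^k\|_\infty\le1$ and reproduce these values up to $\lambda/2$. Moreover, $\|\Phi(x^k)\|\le C_1\sqrt n$ with an absolute constant $C_1$. Put $C:=C_1/\lambda$.

For $j<k\le2^d$, (11) provides a gate $i\in V_{j+1}\setminus V_{k+1}$. The corresponding component of $\theta(x^j)$ exceeds that of $\theta(x^k)$ by at least $\lambda\ge\gamma\|\Phi(x^k)\|$. Also $\|\Phi(x^k)\|\le\Theta$. By induction, the filter accepts the first $2^d$ steps of Algorithm 2.1. The assertion follows from $\|\bar x^k\|_\infty=18$. □

With $\gamma=1/(C\sqrt n)$, $\Theta=C\sqrt n$ and $\nu_k\le\bar\nu$, both parts apply to the same problem with the same parameters. The grouping of the rows alone then separates polynomial from exponential run time.

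## 7 Final Remarks

After one Gauss-Newton step, the unprojected method has $z=y$ and no longer sees the matrix $Q$, in which the circuit is stored. The projection moves $y$ but not $z$, so $Q$ enters the next linearization. This is enough to make convergence PSPACE-hard to predict on well-conditioned convex quadratic programs. Unless $\mathrm{P}=\mathrm{PSPACE}$, no polynomial-time test on the data and the starting point characterizes the convergence of the full-step projected method with small regularization.

These are worst-case statements about the algorithms as formulated. They do not conflict with the experiments in [12], where the local method is run for at most 20 steps. Theorems 5.2 and 6.2 in fact support both that cutoff and the restriction to two filter components.

We have not optimized the bound 165 on the condition number. We also leave open whether Theorem 5.3(b) extends to $\lambda<1$, where the gap rows affect the first steps from a general starting point.
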